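# The Minimax Number of Experiment Rounds for Data-Driven Safe Set Expansion with Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe set of an unknown system is enlarged in rounds: experiments start from states certified by earlier data, and their results certify further states. We determine the worst-case number of rounds needed to certify every state whose reach-avoid value exceeds a small margin $\epsilon$. We assume continuous-time dynamics, a bounded constraint set, a known smoothness bound, and exact velocity measurements. A round may contain any number of experiments, each started at a chosen state.

Let $L$ be the known Lipschitz bound, $L_f\le L$ the true constant, $M$ a bound on the speed, and $T$ the horizon. In dimension at least two, the answer is
$$LT+\sqrt{LM/\epsilon}\int_0^T e^{L_fs/2}\,ds$$
up to absolute constants. It is attained by iterating the data-driven Hamiltonian of Choi et al. on a sufficiently fine grid of states and inputs.

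More generally, suppose that the dynamics have smoothness $\beta\ge1$ and that the level sets of the value function satisfy a Łojasiewicz condition with exponent $\theta\in[0,1]$, which is vacuous for $\theta=0$. In dimension at least three, the minimax number of rounds has order $\epsilon^{-(1-\beta\theta)/(1+\beta)}$ if $\beta\theta<1$, order $\log(1/\epsilon)/\log\log(1/\epsilon)$ if $\beta\theta=1$, and order $\log\log(1/\epsilon)$ if $\beta\theta>1$. One algorithm attains these rates without knowing $\theta$. The lower bounds hold for every strategy that starts experiments only at recoverable states and certifies only such states.

## I. Introduction

Flight envelope expansion is sequential. Test points inside the cleared envelope can be flown in any order, but a point outside it must wait until earlier results have been analyzed. More test vehicles increase the data collected per round. They do not remove the dependence of each round on the previous one.

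Choi et al. [1] formalized this procedure with the *data-driven Hamiltonian* (DDH), which turns velocity measurements and a Lipschitz bound into an inner approximation of the reach-avoid set. They proved that alternating experiments with DDH updates is safe. In their tiltrotor study, twenty rounds recovered about half of the true set. Their theory does not say how quickly the remainder can be certified, or whether another method could be faster. Later versions of the DDH treat measurement noise [2], Gaussian process priors [3], and running costs [4].

Several guarantees of progress are available for discrete-time systems. The results in [5]–[7] compare the learned set with iterates or fixed points of an expansion operator. Prajapat et al. [8] explore a connected component of the safe policies, under noise and without resets. Their lower bound comes from bandit optimization and counts noisy samples. Ahmadi et al. [9] show that $n$ one-step queries suffice for a linear system in $\mathbb R^n$ whenever one-step safe learning is possible. Liu et al. [10] give minimax sample bounds for forward reachable sets, with no safety requirement on the samples. To our knowledge, matching bounds on the number of rounds have not been available for nonlinear dynamics.

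We obtain such bounds for experiments with resets and exact velocity measurements:

- **Lipschitz dynamics.** The DDH iteration on a fine grid certifies every state of margin $\epsilon$, with no controllability or regularity assumption. For $n\ge2$ and small $\epsilon$, its round count is minimax optimal in all parameters up to absolute constants (Theorem 1).
- **Smoothness and geometry.** We define a DDH of arbitrary order. For $n\ge3$, it attains the minimax rate for every smoothness $\beta\ge1$ and level-set exponent $\theta\in[0,1]$. The rate changes at $\beta\theta=1$, and for $\beta\theta\ge1$ we also find the leading constant (Theorem 2).
- **Limits of all safe strategies.** The lower bounds allow unlimited data per round and arbitrary feedback within each experiment. Up to a factor of two, they also hold for randomized strategies with a small failure probability (Lemma 3).

The upper bounds use funnels [11], organized in a manner reminiscent of Picard iteration and pipelined waveform relaxation [12], [13]. The lower bounds use the resisting-oracle method [14]. The main new step is Lemma 2: a single round can both lengthen a certified funnel and restore the width lost in earlier rounds.

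*Notations.* The norm is Euclidean. $\mathrm B(x,r)$ is the closed ball, $\mathrm B(r)=\mathrm B(0,r)$, and $\oplus$ is the Minkowski sum. We write $a_+=\max\{a,0\}$. Logarithms are natural.

## II. Problem Formulation & Background

### A. Reach-Avoid Sets

Consider $\dot x=f(x,u)$ with $x\in\mathbb R^n$ and piecewise constant inputs in a compact set $U$. Fix $\beta\ge1$ and $L>0$, and put $m=\lceil\beta\rceil-1$. The experimenter knows that $f\in\mathcal F(\beta,L)$. This class consists of the continuous $f$ for which each $f(\cdot,u)$ is $L$-Lipschitz, is of class $C^m$, and satisfies
$$\|D_x^mf(x,u)-D_x^mf(x',u)\|\le L\|x-x'\|^{\beta-m}.$$
For $\beta=1$ this is the uniform Lipschitz assumption of [1].

Known 1-Lipschitz functions $g$ and $l$ define the constraint set $\mathcal X=\{g>0\}$, assumed bounded, and the target $\mathcal T=\{l>0\}\cap\mathcal X$. A backup policy takes over in $\mathcal T$ and plays no part in the analysis. The true system is $L_f$-Lipschitz in $x$, where $L_f\le L$, and satisfies $\|f\|\le M$ on $\mathcal X\times U$, where $M>0$.

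The reach-avoid value function [15] is
$$V(x,t)=\sup_{u(\cdot)}\ \max_{s\in[0,t]}\ \min\Big\{l(x(s)),\ \min_{\tau\in[0,s]}g(x(\tau))\Big\},\qquad x(0)=x.$$
Write $R_a(t)=\{x\mid V(x,t)>a\}$. The *recoverable* states form the set $R(f)=\bigcup_{t\ge0}R_0(t)$. These are the states that can be steered to $\mathcal T$ without leaving $\mathcal X$.

### B. Problem Formulation

In each round, a *strategy* chooses a set of initial states using the observations from earlier rounds. It runs experiments from these states under arbitrary causal inputs, and it observes states and velocities. An experiment ends if it leaves $\mathcal X$. After its last round, the strategy *certifies* a set of states.

A strategy is *safe* if, for every $f\in\mathcal F(\beta,L)$, all its initial states and all its certified states lie in $R(f)$. Strategies are deterministic unless stated otherwise.

Fix a horizon $T>0$. The question is: **how many rounds does a safe strategy need to certify all of $R_\epsilon(T)$?** Whenever $\beta>1$, we take all margins and the resolution $\delta$ below to be at most 1.

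## III. Data-Driven Hamiltonians of Arbitrary Order

### A. Concept

The DDH extrapolates a measured velocity as a constant, with an error that grows linearly with distance. Under a smoother prior, a few neighboring measurements can be extrapolated as a polynomial.

Fix a resolution $\delta>0$, and let $\Gamma=\varsigma\mathbb Z^n$ with $\varsigma=\delta/((m+1)\sqrt n)$. The *stencil* at $y\in\Gamma$ is
$$\{y+\varsigma j\mid j\in\mathbb Z_{\ge0}^n,\ j_1+\dots+j_n\le m\}.$$
Values on a stencil determine a unique polynomial of total degree at most $m$. Every ball of radius $\delta$ contains the stencil at a lattice point nearest to its center.

Let $i$ index the pairs $(x^i,u^i)$ for which $f(\cdot,u^i)$ has been measured on the whole stencil at $x^i$. Let $P_i$ be the interpolating polynomial. Then
$$\|f(x,u^i)-P_i(x)\|\le E(\|x-x^i\|),\qquad E(r)=\begin{cases}Lr,&\beta=1,\\ C_0L(r+\delta)^\beta,&\beta>1,\end{cases}\tag{1}$$
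where $C_0$ depends only on $n$ and $\beta$.

For $\beta=1$, this is the Lipschitz bound. For $\beta>1$, let $Q$ be the Taylor polynomial of degree $m$ at $x^i$. Its error at distance $r$ is at most $Lr^\beta$, so $\|P_i-Q\|\le L\delta^\beta$ on the stencil. By rescaling and the equivalence of norms on polynomials of degree at most $m$, we have $\|P_i-Q\|\le CL\delta^\beta(1+r/\delta)^m$ at distance $r$. This proves (1).

Define
$$\widehat F_i(x)=\mathrm B\big(P_i(x),E(\|x-x^i\|)\big),\qquad \widehat H(x,p)=\max_i\ \min_{w\in\widehat F_i(x)}p^\top w.\tag{2}$$
For $\beta=1$, $\widehat H$ is exactly the $l_2$-ball DDH of [1]. Only values on $\mathcal X$ matter. We therefore compose each $\widehat F_i$ with the projection onto a ball containing $\mathcal X$, which makes it bounded and Lipschitz.

### B. Data-Driven Safe Sets

The Hamiltonian (2) describes a game in which the controller selects $i$ and an adversary selects a velocity in $\widehat F_i$. We use the sample-and-hold form of this game [16].

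Let $\widehat S(t)$, $t>0$, be the smallest family of sets that contain $\mathcal T$ and obey the following rule.

> **Hold rule.** Suppose that for some $i$ and some $\tau\in(0,t)$, every solution of $\dot\xi\in\widehat F_i(\xi)$ with $\xi(0)=x$ stays in $\mathcal X$ on $[0,\tau]$ and has $\xi(\tau)\in\widehat S(t-\tau)$. Then $x\in\widehat S(t)$.

**Proposition 1.** The set $\{(x,t)\mid x\in\widehat S(t)\}$ is open, and $\widehat S(t)$ increases with $t$ and with the data. From each state in $\widehat S(t)$, a policy determined by the data steers the true system to $\mathcal T$ within time $t$ without leaving $\mathcal X$.

*Proof.* Start from $\mathcal W_0=\mathcal T\times(0,\infty)$. Form $\mathcal W_{j+1}$ by adding all pairs obtained from $\mathcal W_j$ by one use of the rule.

For a bounded Lipschitz inclusion with compact convex values, the solution set on $[0,\tau]$ is compact in the uniform norm and depends continuously on the initial state [17, Ch. 2]. Hence every $\mathcal W_j$ is open. A compact set of endpoints in $\bigcup_j\mathcal W_j$ lies in a single $\mathcal W_j$. The union is therefore closed under the rule, and so it is the family defined above.

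The remaining claims follow by induction on $j$. For the last one, (1) shows that the true trajectory under $u^i$ solves the $i$-th inclusion. ∎

For $\beta=1$, a winning sample-and-hold policy also wins against the nonanticipative adversary in [1, Appendix]. The safe set defined by that game thus contains $\widehat S(t)$.

## IV. Iterative Safe Set Expansion

### A. Algorithm

**Assumption 1.** A finite set $U_\delta\subseteq U$ is given such that each $u\in U$ has some $u'\in U_\delta$ with $\sup_{x\in\mathcal X}\|f(x,u)-f(x,u')\|\le L\delta$.

If $U$ is finite, take $U_\delta=U$. In general, any sufficiently fine net works, by uniform continuity.

> **Algorithm 1.** Set $\widehat S_0=\mathcal T$. In round $k=1,2,\dots$:
>
> 1. For each unmeasured pair $(y,u)\in(\Gamma\cap\widehat S_{k-1})\times U_\delta$, start at $y$, apply $u$, and record $f(y,u)$. Before leaving $\widehat S_{k-1}$, switch to the recovery policy of Proposition 1.
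> 2. Compute the family $\widehat S_k(t)$ from all data, and set $\widehat S_k=\widehat S_k(T)$.

The switch in step 1 is possible because $\widehat S_{k-1}$ is open. By Proposition 1, the algorithm is safe and every experiment returns to $\mathcal T$. It follows the expansion loop of [1], with a lattice sweep in place of the random exploration used there.

For a desired margin $\epsilon$, we require
$$\delta\le\frac{\epsilon\,e^{-L_fT}}{4+12\Lambda T}.\tag{3}$$
Here $\Lambda=2L$ if $\beta=1$. Otherwise $\Lambda=C(n,\beta)L\ge2L$ is the constant of Lemma 1. If $L_f$ is unknown, replace it by $L$ in (3).

No pair is measured twice. With $\delta$ proportional to $\epsilon$, all rounds together therefore use $O(\epsilon^{-n}|U_\delta|)$ measurements.

### B. Lipschitz Dynamics

**Theorem 1.** Let $\beta=1$ and
$$\Phi=LT+\sqrt{\frac{LM}{\epsilon}}\int_0^Te^{L_fs/2}\,ds.$$

(a) Under Assumption 1 and (3), Algorithm 1 certifies $R_\epsilon(T)$ within $\lceil12\Phi\rceil$ rounds.

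(b) Let $n\ge2$, $0\le L_f\le L$, and $0<\epsilon\le\frac M8\min\{T,1/L_f\}$. There is a problem with these parameters and $U=\{0,1\}$ on which every safe strategy needs at least $\Phi/40$ rounds to certify $R_\epsilon(T)$.

The full proof is in Appendices A and B. The idea is as follows. Extending a certified trajectory backward by time $h$ means extrapolating over a distance $Mh$, which causes a position error of order $LMh^2$. If these errors accumulated over all $T/h$ extensions, order $1/\epsilon$ rounds would be needed. However, later rounds also measure the older part of the funnel and restore its width. Only the most recent errors count against the margin, so $h$ can have order $\sqrt{\epsilon/(LM)}$. In a corridor of width comparable to $\epsilon$, no step of larger order is safe.

### C. Smoothness and Geometry

A narrow corridor is slow because information enters it only from one end. Expansion is faster when states of small margin lie close to states of larger margin. The following condition measures this.

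**Assumption 2 (Exponent $\theta$).** There are $\mu>0$ and $\epsilon_0\in(0,1]$ such that
$$R_a(t)\subseteq R_b(t)\oplus\mathrm B\big(\mu(b^\theta-a^\theta)\big)\qquad\text{for }0<a<b\le\epsilon_0,\ \ 0\le t\le T.\tag{4}$$
Here $\theta\in(0,1]$. By convention, exponent $\theta=0$ means that no condition is imposed.

Condition (4) is the level-set form of the Łojasiewicz inequality [18]. Two examples illustrate it.

*Gradient bounds.* Suppose that $V(\cdot,t)$ is $C^1$ on $\{0<V<2\epsilon_0\}$ and satisfies $\|D_xV\|\ge V^{1-\theta}/(\mu\theta)$ there. Following the gradient gives (4). A gradient bounded away from zero corresponds to $\theta=1$.

*Convex problems.* Suppose that $f$ is affine in $(x,u)$, that $U$ is convex, and that $l$ and $g$ are concave. Suppose also that some equilibrium has $\min\{l,g\}\ge2\epsilon_0$. Averaging a trajectory with this equilibrium, with weight $(b-a)/(2\epsilon_0-a)$ on the equilibrium, raises its margin from $a$ to $b$. Thus (4) holds with $\theta=1$ and $\mu=\operatorname{diam}(\mathcal X)/\epsilon_0$.

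**Theorem 2.** Fix $\beta\ge1$ and $\theta\in[0,1]$, and let $\epsilon\to0$.

(a) Under Assumptions 1 and 2 and (3), Algorithm 1 certifies $R_\epsilon(T)$ within the following number of rounds:
$$\begin{cases}O\big(\epsilon^{-(1-\beta\theta)/(1+\beta)}\big),&\beta\theta<1,\\[4pt] (1+o(1))\dfrac{\log(1/\epsilon)}{\log\log(1/\epsilon)},&\beta\theta=1,\\[10pt] \dfrac{\log\log(1/\epsilon)}{\log(\beta\theta)}+O(1),&\beta\theta>1.\end{cases}\tag{5}$$
The implicit terms depend only on $n,\beta,L,M,T,\theta,\mu,\epsilon_0$.

(b) For every $n\ge3$ and $L>0$, there is a problem with exponent $\theta$, $M=1$, $T=2$ and $U=\{0,1\}$ on which every safe strategy needs at least the number of rounds in (5) to certify $R_\epsilon(T)$, with $\Omega$ in place of $O$ in the first line. If $\theta>0$, the problem does not depend on $\epsilon$.

The full proof is in Appendices A and B. For (a), we follow many margin levels at once. Each level is certified backward from the target and stays one round behind the level above it. The number of levels and the number of rounds per level therefore add, where a level-by-level argument would multiply them. These levels occur only in the analysis, so the algorithm needs no knowledge of $\theta$. For (b), we use a constant drift along a channel whose cross-section has a cusp of order $1/\theta$.

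**Remark 1 (Measurement errors).** If each velocity is measured with error at most $L\delta^\beta$, the interpolation argument gives (1) with $E(r)=CL(r+\delta)^\beta$ for all $\beta\ge1$. Only the constant $\Lambda$ changes, and the rates (5) remain valid.

## V. Conclusion & Future Work

With resets and exact velocities, the worst-case number of rounds of safe set expansion is governed by the smoothness $\beta$ and the level-set exponent $\theta$. Under a uniform Lipschitz prior, the DDH iteration on a fine grid is minimax optimal in rounds. Its error decays at a factorial rate when $\theta=1$, while narrow corridors require order $\epsilon^{-1/2}$ rounds from every safe strategy.

The results have several limitations. The lower bounds are worst-case statements for each class, and individual systems can be easier. The lattice grows exponentially with the dimension, and we do not claim that its number of measurements is optimal. We take the data-driven game to be solved exactly, and we do not analyze the random exploration or data pruning of [1]. Finally, experiments may start at any certified state. The number of rounds remains open when the system must first be driven to those states.

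## Appendix A: Proofs of the Upper Bounds

Assumption 1 and (3) hold throughout this appendix. Define the increasing sets
$$S_k^\circ=\{z\mid\mathrm B(z,\delta)\subseteq\widehat S_k\}.$$

**Lemma 1.** Let $z\in S_k^\circ$ and $u\in U$. After round $k+1$ there is an index $i$ such that
$$\|w-f(x,u)\|\le\Lambda\,(d^\beta+r+2\delta)\tag{6}$$
whenever $x\in\mathcal X$, $w\in\widehat F_i(x)$, and $\|x-z\|\le d+r$ with $d,r\ge0$. If $\beta>1$, we also require $r\le1$.

*Proof.* Take a stencil in $\mathrm B(z,\delta)$, and take the input $u^i\in U_\delta$ that Assumption 1 assigns to $u$. This stencil has been measured with this input by round $k+1$. By (1),
$$\|w-f(x,u)\|\le2E(d+r+\delta)+L\delta.$$
For $\beta=1$, this is at most $2L(d+r+2\delta)$. For $\beta>1$, use $(d+r+2\delta)^\beta\le3^{\beta-1}(d^\beta+r+2^\beta\delta)$. ∎

An *$a$-recovery* is a true trajectory $\gamma:[0,t]\to\mathcal X$ with $t<T$, **parametrized by time to go**, such that $l(\gamma(0))>a$ and $g(\gamma(s))>a$ for all $s$. It satisfies
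$$\gamma(s)\in R_a(s),\qquad \mathrm B(\gamma(s),a)\subseteq\mathcal X,\qquad \mathrm B(\gamma(0),a)\subseteq\mathcal T.$$
Conversely, each $x\in R_a(s)$ with $s\le T$ equals $\gamma(t)$ for an $a$-recovery of duration $t\le s$. We can arrange $t<T$ because the inequality for $l$ is strict.

**Lemma 2 (Funnel lemma).** Let $\gamma:[0,t]\to\mathcal X$ be an $a$-recovery with $a\ge\epsilon$, and let $j\ge0$ be an integer. Let $\omega$ be continuous and positive, and put $\kappa(s)=\int_0^s\omega$. Suppose that for each $s\in(0,t]$ there is a point $z\in S^\circ_{j+\lceil\kappa(s)\rceil-1}$ with
$$\omega(s)\ge6\Lambda\Big(1+\frac{e^{L_fs}\,\|z-\gamma(s)\|^\beta}{a}\Big).\tag{7}$$
Then $\gamma(s)\in S^\circ_{j+\lceil\kappa(s)\rceil}$ for all $s\in[0,t]$.

*Proof.* For integers $k\ge0$ and $s\in[0,t]$ with $\kappa(s)\le k$, define
$$r_k(s)=e^{-L_fs}\Big[\frac a2\big(1-e^{\kappa(s)-k}\big)+\frac a4\Big(2-\frac sT\Big)\Big].$$
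By (3), $\delta\le r_k(s)\le ae^{-L_fs}$. It therefore suffices to prove
$$\mathrm B(\gamma(s),r_k(s))\subseteq\widehat S_{j+k}\qquad\text{whenever }\kappa(s)\le k.\tag{8}$$
For $k=0$, only $s=0$ occurs, and the ball lies in $\mathcal T$. Assume (8) for $k$.

*Step 1: a velocity estimate.* Fix $s>0$ with $\kappa(s)\le k+1$, and fix $x\in\mathrm B(\gamma(s),r_{k+1}(s))$. Let $u$ be the input that the recovery applies immediately after passing $\gamma(s)$. Put $q=\frac a2e^{-L_fs}e^{\kappa(s)-k-1}$. Differentiation gives
$$-r_{k+1}'(s)=L_f\,r_{k+1}(s)+q\,\omega(s)+\frac{ae^{-L_fs}}{4T}.\tag{9}$$
We claim that some index $i$, available after round $j+k+1$, satisfies
$$\|w-f(x,u)\|\le q\,\omega(s)+3\Lambda\delta\qquad\text{for all }w\in\widehat F_i(x).\tag{10}$$

Suppose first that $\kappa(s)\le k$. Let $z$ be the projection of $x$ onto $\mathrm B(\gamma(s),r_k(s)-\delta)$. By (8), $z\in S^\circ_{j+k}$, and
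$$\|x-z\|\le r_{k+1}(s)-r_k(s)+\delta=(e-1)q+\delta\le a.$$
Apply Lemma 1 with $d=0$ and $r=(e-1)q+\delta$. Since $\omega(s)\ge6\Lambda$, this gives (10).

Suppose instead that $k<\kappa(s)\le k+1$. Take $z\in S^\circ_{j+k}$ from the hypothesis. Apply Lemma 1 with $d=\|z-\gamma(s)\|$ and $r=ae^{-L_fs}$. Here $q\ge r/(2e)$, so (7) yields $q\,\omega(s)\ge\frac3e\Lambda(r+d^\beta)$. This again gives (10).

By (3), $3\Lambda\delta<ae^{-L_fs}/(4T)$. Also $\|f(x,u)-f(\gamma(s),u)\|\le L_fr_{k+1}(s)$. Combining these bounds with (9) and (10),
$$\max_{w\in\widehat F_i(x)}\|w-f(\gamma(s),u)\|<-r_{k+1}'(s).$$
By continuity, the strict inequality persists for a short time, uniformly over the solutions $\xi$ of the $i$-th inclusion that start at $x$. Integrating it, we find $\tau\in(0,s)$ such that all these solutions satisfy
$$\|\xi(\tau')-\gamma(s-\tau')\|\le r_{k+1}(s-\tau')\qquad\text{for }0\le\tau'\le\tau.\tag{11}$$

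*Step 2: certification.* We show that
$$\mathrm B(\gamma(s),r_{k+1}(s))\subseteq\widehat S_{j+k+1}(s+T-t)\qquad\text{whenever }\kappa(s)\le k+1.$$
This holds at $s=0$. By Proposition 1, the values of $s$ at which it fails form a closed set. If that set is nonempty, let $s>0$ be its least element.

For each $x$ in the ball at $s$, (11) gives a hold whose solutions stay in $\mathcal X$ and end in the ball at $s-\tau$. That ball lies in $\widehat S_{j+k+1}(s-\tau+T-t)$. The hold rule then puts $x$ in $\widehat S_{j+k+1}(s+T-t)$, a contradiction. Since $s+T-t\le T$, (8) follows for $k+1$. ∎

We first apply the lemma with $z$ on the recovery itself.

**Proposition 2.** For $a\ge\epsilon$, we have $R_a(T)\subseteq S_K^\circ$, where
$$K=\Big\lceil6\Lambda T+\Big(\frac{7\Lambda M^\beta}{a}\Big)^{\frac1{1+\beta}}\int_0^Te^{L_fs/(1+\beta)}\,ds\Big\rceil.$$

*Proof.* Let $\omega=6\Lambda+\omega_1$, with $\omega_1(s)^{1+\beta}=7\Lambda M^\beta e^{L_fs}/a$. Then $K=\lceil\kappa(T)\rceil$. Fix an $a$-recovery $\gamma$. We prove by induction on $k$ that $\gamma(s)\in S^\circ_{\lceil\kappa(s)\rceil}$ whenever $\kappa(s)\le k$. The case $k=0$ follows from $\delta\le a$.

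For $0<\kappa(s)\le k+1$, define $s'$ by $\kappa(s')=(\kappa(s)-1)_+$, and set $z=\gamma(s')$. By induction, $z\in S^\circ_{\lceil\kappa(s)\rceil-1}$.

Since $\omega$ is nondecreasing, $s-s'\le1/\omega(s')\le1/(12L)$. Moreover, $\omega(s)\le e^{L_f(s-s')/(1+\beta)}\omega(s')$. Hence
$$\|z-\gamma(s)\|^\beta\le\frac{M^\beta}{\omega(s')^\beta}\le\frac{e^{1/12}M^\beta}{\omega_1(s)^\beta}.$$
As $6e^{1/12}<7$, condition (7) holds. Lemma 2 with $j=0$, applied to the part of $\gamma$ on which $\kappa\le k+1$, completes the induction. ∎

*Proof of Theorem 1(a).* Take $a=\epsilon$, $\beta=1$ and $\Lambda=2L$ in Proposition 2. ∎

*Proof of Theorem 2(a).* Proposition 2 covers $\theta=0$. Let $\theta>0$ and $\epsilon<\epsilon_0$, and write
$$\sigma=\beta\theta,\qquad\lambda=\log(1/\epsilon).$$
By Proposition 2, $R_{\epsilon_0}(T)\subseteq S^\circ_{K_0}$ for some $K_0$ independent of $\epsilon$.

Fix $\nu\ge1$. Choose levels $\epsilon_0=a_0>a_1>\dots>a_J=\epsilon$ with
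$$a_{j-1}^\theta-a_j^\theta\le\nu\,a_j^{1/\beta},\tag{12}$$
and take the constant $\omega=6\Lambda\big(1+e^{L_fT}(\mu\nu)^\beta\big)$. We claim that
$$R_{a_j}(s)\subseteq S^\circ_{K_0+j+\lceil\omega s\rceil}\qquad\text{for all }s\in[0,T].\tag{13}$$

This holds for $j=0$. Assume it for $j-1$, and let $\gamma$ be an $a_j$-recovery. By (4) and (12), each $\gamma(s)$ lies within $\mu\nu a_j^{1/\beta}$ of a point
$$z\in R_{a_{j-1}}(s)\subseteq S^\circ_{K_0+j+\lceil\omega s\rceil-1}.$$
This point satisfies (7). Lemma 2, with offset $K_0+j$, proves (13) for $j$.

The number of rounds is therefore at most
$$K_0+J+\lceil\omega T\rceil=J+O(\nu^\beta).\tag{14}$$
In the variable $y=a^\theta$, we can take $J$ to be the number of steps that the map
$$y\mapsto y+\nu y^{1/\sigma}$$
needs to climb from $\epsilon^\theta$ to at least $\epsilon_0^\theta$. The last step is shortened if necessary.

*Case $\sigma<1$.* At most $1+Y^{1-1/\sigma}/\nu$ steps start in an interval $[Y,2Y)$. Summing over $Y=2^i\epsilon^\theta\le1$ gives
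$$J=O\big(\lambda+\epsilon^{-(1-\sigma)/\beta}/\nu\big).$$
Choose $\nu^{1+\beta}=\epsilon^{-(1-\sigma)/\beta}$. Both terms in (14) are then $O(\epsilon^{-(1-\sigma)/(1+\beta)})$.

*Case $\sigma=1$.* Each step multiplies $y$ by more than $\nu$. Since $\theta=1/\beta$, we have $J\le1+\lambda/\log(\nu^\beta)$. Choose $\nu^\beta=\lambda/(\log\lambda)^2$. Then (14) is at most $(1+o(1))\lambda/\log\lambda$.

*Case $\sigma>1$.* Choose $\nu=2$. After $i\ge1$ steps, $\log(1/y)\le\sigma^{-i}\theta\lambda-\log2$. Thus $J\le\log\lambda/\log\sigma+O(1)$. ∎

## Appendix B: Proofs of the Lower Bounds

Fix a true system $f$ and a state $x^*$. A *ladder of length $K$* is a sequence of sets $\mathcal T\subseteq Z_0\subseteq\dots\subseteq Z_{K-1}\subseteq\mathcal X$ with $x^*\notin Z_{K-1}$ and the following properties.

- **(L1)** Under any input, a trajectory of $f$ that starts in $Z_k$ remains there until it leaves $\mathcal X$.
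- **(L2)** For each $k\le K-2$, there are $f_k^+,f_k^-\in\mathcal F(\beta,L)$ that equal $f$ on $Z_k\times U$ and satisfy $R(f)\cap R(f_k^+)\cap R(f_k^-)\subseteq Z_{k+1}$.

**Lemma 3.** Given a ladder of length $K$, no safe strategy run on $f$ certifies $x^*$ in fewer than $K$ rounds. If a randomized strategy violates safety with probability at most $p$ on each system in $\mathcal F(\beta,L)$, then on $f$ it certifies $x^*$ in fewer than $K/2$ rounds with probability at most $6p$.

*Proof.* Call the initial states of a round a *batch*, and count the certified set as one final batch. Set $Z_{-1}=\emptyset$ and $f_{-1}^\pm\equiv0$. Since $R(0)=\mathcal T$, (L2) also holds for $k=-1$.

In the run on $f$, let $N_k$ be the index of the first batch not contained in $Z_k$. Fix the random seed. By (L1) and uniqueness of solutions, all experiments before batch $N_k$ produce identical observations on $f$, $f_k^+$ and $f_k^-$. Batch $N_k$ is therefore the same in all three runs.

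If $N_{k+1}=N_k<\infty$, this batch contains a state outside $Z_{k+1}$. By (L2), it violates safety on one of the three systems. Such a tie thus has probability at most $3p$.

Let $\Xi$ count the ties for $k=-1,\dots,K-2$, so that $\mathbb E\,\Xi\le3pK$. If $x^*$ is certified after $N$ rounds, then
$$N+1\ge N_{K-1}\ge1+K-\Xi.$$
For a safe strategy, $\Xi=0$. For a randomized strategy, apply Markov's inequality. ∎

In all the examples below, $U=\{0,1\}$ and the input $0$ stops the system. The target is therefore invariant under a backup policy, as required in [1].

### A. Proof of Theorem 1(b)

Put $v=M/2$ and $\rho=2\epsilon$, and write $s=x_1/v$. Define
$$f(x,u)=u\,(-v\,e_1+L_fx_2\,e_2),\qquad l=-x_1,\qquad g=\min\{\rho-|x_2|,\ 2MT-\|x\|\}.$$
The bound on $\epsilon$ gives $L_f\rho\le v$, so $\|f\|\le M$ on $\mathcal X\times U$.

Let $T'=T-\rho/v$ and $x^*=vT'e_1$. Then $V(x^*,T)=\rho>\epsilon$. Every recoverable state satisfies
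$$|x_2|<\rho\,e^{-L_fs_+}.\tag{15}$$

For $b\ge0$, let $Z(b)=R(f)\cap\{s\le b\}$. This set contains $\mathcal T$. It satisfies (L1), because the input only starts or stops the motion along a fixed orbit on which $s$ decreases. We give two ways to modify $f$ outside $Z(b)$.

*Reversing the drift.* Replace the first component of $f$ by $u(-v+Lv(s-b)_+)$. The new system is $L$-Lipschitz and equals $f$ on $Z(b)$. For this system, no state with $s\ge b+1/L$ is recoverable. It can serve as both $f^+$ and $f^-$.

*Pushing sideways.* Let $r=\rho e^{-L_fb}$. Define $f^+$ by replacing the second component of $f$ with
$$u\max\{L_fx_2,\ Lv(s-b)-L_fr\},$$
and let $f^-$ be its reflection in $x_2=0$. Both are $L$-Lipschitz. They equal $f$ on $Z(b)$, by (15) and the inequality
$$L_f\rho\,(e^{-L_fs_+}-e^{-L_fb})\le L_f^2\rho\,(b-s)\le Lv\,(b-s)\qquad(s\le b).$$

Put $h=4\sqrt{r/(Lv)}$, so that $L_fh\le4$. Consider a trajectory of $f^+$ that starts with $x_2\ge0$ and $s\ge b+h$. Along it, $x_2$ never decreases. While $s$ falls from $b+h$ to $b$, $x_2$ gains at least
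$$Lvh^2/2-L_frh\ge4r.$$
By the time $s=0$, it is at least $4re^{L_fb}>\rho$. The trajectory thus cannot reach $\mathcal T$ within $\mathcal X$. By symmetry, $R(f^+)\cap R(f^-)\subseteq\{s<b+h\}$.

Now define
$$\omega_0(b)=\max\{L,1/h\}=\max\Big\{L,\ \tfrac18\sqrt{LM/\epsilon}\;e^{L_fb/2}\Big\}.$$
Set $b_0=0$ and $b_{k+1}=b_k+1/\omega_0(b_k)$, and let $K$ be the first index with $b_K\ge T'$. At each step, use the modification that gives the smaller advance. The sets $Z(b_k)$ then form a ladder of length $K$.

Each step has length at most $1/L$, so $\int_{b_k}^{b_{k+1}}\omega_0\le\sqrt e$. Since $T-T'\le\frac12\min\{T,1/L_f\}$, we also have $\int_{T'}^T\omega_0\le\sqrt e\int_0^{T'}\omega_0$. Finally, $\max\{A,B/8\}\ge(A+B)/9$ gives $\int_0^T\omega_0\ge\Phi/9$. Therefore
$$K\ge\frac{\Phi}{9\sqrt e\,(1+\sqrt e)}\ge\frac{\Phi}{40},$$
and Lemma 3 applies. ∎

### B. Proof of Theorem 2(b)

*The problem.* Let $T=2$ and
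$$f(x,u)=-u\,e_1,\qquad l=-x_1,\qquad g=\tfrac12\min\{\phi(x_2)-|x_3|,\ 4-\|x\|_\infty\}.$$
For $\theta>0$, take $\phi(y)=\theta\min\{y_+,1\}^{1/\theta}$ and $y^*=(4\epsilon/\theta)^\theta$. In this case $x_2>0$ throughout $\mathcal X$. For $\theta=0$, take $\phi\equiv4\epsilon$ and $y^*=0$.

For $0<a\le1/4$ and $t\le2$,
$$R_a(t)=\{x\mid x_1<t-a,\ \ \|x\|_\infty<4-2a,\ \ \phi(x_2)-|x_3|>2a\}.\tag{16}$$
For small $\epsilon$, the state $x^*=e_1+y^*e_2$ has $\phi(y^*)=4\epsilon$ and so lies in $R_\epsilon(2)$.

*Verification of Assumption 2.* Let $\theta>0$, let $0<a<b\le\epsilon_0:=\theta/4$, and let $x\in R_a(t)$. The first two conditions in (16) can be met at level $b$ by moving each coordinate by at most $2(b-a)$. This changes neither $\phi(x_2)$ nor $x_3$.

For the third condition, reduce $|x_3|$ by $2(b-a)$ if possible. Otherwise set $x_3=0$ and, if $x_2<1$, increase $x_2$ by $(2/\theta)^\theta(b^\theta-a^\theta)\le1$. Since initially $x_2>(2a/\theta)^\theta$, the resulting point has $\phi(x_2)>2b$.

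Because $b-a\le(b^\theta-a^\theta)/\theta$, condition (4) holds with $\mu$ depending only on $n$ and $\theta$.

*A common construction.* We will choose functions $w_k(x_1,x_2)$ that are nondecreasing in $x_1$, nonincreasing in $k$, and nonpositive on $\mathcal T$. Their $C^{m+1}$ norms on $[-5,5]^2$ will be bounded by a constant depending only on $\beta$.

Fix a smooth cutoff $\chi$ that equals 1 on $[-4,4]^n$ and is supported in $(-5,5)^n$. Set
$$Z_k=\mathcal X\cap\{w_k\le0\},\qquad f_k^\pm=u\big(-e_1\pm c\,\chi\,(w_k)_+^\beta\,e_3\big).$$
The function $y\mapsto y_+^\beta$ is $C^m$, and its $m$-th derivative is Hölder continuous with exponent $\beta-m$. By the chain rule, $f_k^\pm\in\mathcal F(\beta,L)$ for some $c>0$ depending only on $n$, $\beta$ and $L$.

Property (L1) holds because $x_1$ never increases and $x_2$ is constant. For (L2), it suffices to check that
$$c\int_0^{x_1}w_k(s,x_2)_+^\beta\,ds\ge\phi(x_2)\qquad\text{for all }x\in\mathcal X\setminus Z_{k+1}.\tag{17}$$
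Indeed, choose the sign of the perturbation to match the sign of $x_3$. Then (17) forces $|x_3|\ge\phi(x_2)$ by the time $x_1=0$, so the trajectory leaves $\mathcal X$ before it reaches $\mathcal T$.

As before, write $\sigma=\beta\theta$ and $\lambda=\log(1/\epsilon)$.

*Case $\theta=0$.* Take $w_k=x_1-kh$ for $kh<1$. Outside $Z_{k+1}$, the left side of (17) is at least $ch^{1+\beta}/(1+\beta)$. Hence (17) holds with $h=C\epsilon^{1/(1+\beta)}$. Since $x^*\notin Z_k$ for all these $k$, the ladder has length at least $1/h$.

*Case $0<\sigma<1$.* Take
$$w_k=y^*(x_1-kh)-x_2/2\qquad\text{for }kh<1/2.$$
If $x\in\mathcal X\setminus Z_{k+1}$, then $x_1>h$, $w_k(x_1,x_2)>y^*h$, and $x_2<8y^*$. The left side of (17) is therefore at least $c(y^*)^\beta h^{1+\beta}/(1+\beta)$. The right side is at most $4\cdot8^{1/\theta}\epsilon$.

Thus (17) holds with $h=C\epsilon^{(1-\sigma)/(1+\beta)}$. Again $x^*\notin Z_k$ for all these $k$, so the ladder has length at least $1/(2h)$.

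*Case $\sigma\ge1$.* Take $w_k=\zeta_k(x_1)-x_2$, where $\zeta_k(s)=c_k(s_+/5)^{n_k}$ and
$$c_0=1,\qquad n_0=m+2,\qquad c_{k+1}=(\varrho/n_k)^\theta c_k^\sigma,\qquad n_{k+1}=\sigma n_k+\theta.$$
Choose $\varrho>0$ so small that
$$\varrho^\theta\le\min\{1/4,\ (1+\sigma)^{-(m+1)}\},\qquad\varrho\le c\,4^{-\beta}.$$
The first condition makes $c_kn_k^{m+1}$ nonincreasing. This gives the required $C^{m+1}$ bound independently of $\varrho$, so $c$ can be fixed before $\varrho$. For $0\le s\le5$, we also have
$$\zeta_{k+1}(s)=\Big(\frac{\varrho s}{5n_k}\Big)^\theta\zeta_k(s)^\sigma\le\frac{\zeta_k(s)}4.\tag{18}$$

Let $x\in\mathcal X\setminus Z_{k+1}$, so that $0<x_2<\zeta_{k+1}(x_1)$. For $s\in[x_1(1-\frac1{2n_k}),\,x_1]$, Bernoulli's inequality gives $\zeta_k(s)\ge\zeta_k(x_1)/2$. Hence $w_k(s,x_2)\ge\zeta_k(x_1)/4$ on this interval. The left side of (17) is then at least
$$\frac{c\,x_1}{2n_k}\,4^{-\beta}\zeta_k(x_1)^\beta\ \ge\ \frac{\varrho\,x_1}{5n_k}\,\zeta_k(x_1)^\beta\ =\ \zeta_{k+1}(x_1)^{1/\theta}\ \ge\ \phi(x_2),$$
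as required.

It remains to find the length of this ladder. Put $\eta_k=\log(1/\zeta_k(1))$. Then $x^*\notin Z_k$ exactly when
$$\eta_k<\log(1/y^*)=\theta\lambda-\theta\log(4/\theta).\tag{19}$$
By (18), $\eta_{k+1}=\sigma\eta_k+\theta\log(5n_k/\varrho)$.

If $\sigma=1$, then $n_k=n_0+\theta k$, and so $\eta_k\le\theta k\log k+O(k)$. Thus (19) holds up to $k=(1-o(1))\lambda/\log\lambda$.

If $\sigma>1$, then $\log n_k=O(k+1)$. The series $\sum_k\sigma^{-k}\log(5n_k/\varrho)$ converges, and so $\eta_k=O(\sigma^k)$. Thus (19) holds up to $k=\log\lambda/\log\sigma-O(1)$.

Lemma 3 now gives each of the stated bounds. ∎

## References

[1] J. J. Choi, C. A. Strong, K. Sreenath, N. Cho, and C. J. Tomlin, "Data-driven Hamiltonian for direct construction of safe set from trajectory data," *IEEE CDC*, 2025. arXiv:2504.03233.

[2] M. Bajelani, C. A. Strong, C. J. Tomlin, J. J. Choi, and K. van Heusden, "Robust direct data-driven Hamiltonian for safe set computation under measurement noise and disturbances," arXiv:2606.17292, 2026.

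[3] S. Oh, J. Kim, J. J. Choi, and N. Cho, "Gaussian process data-driven Hamiltonian for probabilistic safe set construction," arXiv:2611.31764, 2026.

[4] C. A. Strong, A. Surya, N. Cho, J. J. Choi, and C. J. Tomlin, "Data-driven Hamiltonian for neural optimal control," arXiv:2610.36378, 2026.

[5] F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, "Safe model-based reinforcement learning with stability guarantees," *NeurIPS*, 2017.

[6] Y. As et al., "ActSafe: Active exploration with safety constraints for reinforcement learning," arXiv:2410.09486, 2024.

[7] Y. Yang, Z. Zheng, and S. E. Li, "On the equilibrium between feasible zone and uncertain model in safe exploration," arXiv:2602.00636, 2026.

[8] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

[9] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu, "Safely learning dynamical systems," arXiv:2305.12284, 2023.

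[10] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

[11] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, 1999.

[12] O. Nevanlinna, "Remarks on Picard–Lindelöf iteration," *BIT*, vol. 29, 1989.

[13] B. Ong, S. High, and F. Kwok, "Pipeline Schwarz waveform relaxation," in *Domain Decomposition Methods in Science and Engineering XXII*, Springer, 2016.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry, "Reach-avoid problems with time-varying dynamics, targets and constraints," *HSCC*, 2015.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

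[17] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[18] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, 2010.
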